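# A Short Regret Analysis of Adaptive Discretization for the Contextual Combinatorial Volatile Multi-armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit ACC-UCB, the algorithm of Nika, Elahi and Tekin for the contextual combinatorial volatile multi-armed bandit. Their main theorem bounds its regret by $O(T^{1-1/(d+2)}(\log T)^{1/(d+2)})$ with high probability, for every $d$ larger than the approximate optimality dimension $\bar D$. We give a short, self-contained proof for the same algorithm under the same assumptions. The original analysis cuts the tree of cells at a depth that depends on $T$, bounds the two parts separately and balances them. We instead sum the $(d+2)$th powers of the per-round regrets. This sum is at most a logarithm times a series that converges because $d>\bar D$, and the theorem follows from one application of Hölder's inequality.

## 1 INTRODUCTION

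In a multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions and is judged by its regret against a player who knows them. In the contextual MAB, rewards depend on side information [Slivkins, 2014]. In the combinatorial MAB, several base arms are played together [Chen et al., 2013]. In the volatile MAB, the available arms change over time [Kleinberg et al., 2010].

The contextual combinatorial volatile MAB has all three features. [Chen et al., 2018] treated it with a fixed grid on the context space. [Nika et al., 2020] introduced ACC-UCB, which refines its partition where it plays often. Their Theorem 1 gives a regret exponent governed by an approximate optimality dimension $\bar D$ instead of the dimension of the context space. That theorem is the subject of this paper.

### Contribution and Comparison with the Related Works

The only earlier proof we know is that of [Nika et al., 2020]; the follow-up [Nika et al., 2025] quotes the bound and analyzes a different algorithm. As laid out in Section 4 of the 2020 paper, the proof rests on five lemmas. It then fixes a depth $H$, bounds the regret at depths $h<H$ and $h\ge H$ separately, and tunes $H$. A cut-off of this kind is the standard route to such bounds [Kleinberg et al., 2008, Bubeck et al., 2011]. It also appears in the textbook treatment [Slivkins, 2019, Chapter 4] and in the truncated integrals of [Potfer and Perchet, 2026].

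Our proof has no cut-off. A cell of size $\delta$ costs $O(\delta)$ per round and is used in $O(\delta^{-2}\log T)$ rounds. Its total cost, $O(\delta^{-1}\log T)$, grows as $\delta$ shrinks, which is why the usual sum must be truncated. Its contribution to the sum of $(d+2)$th powers of the costs is only $O(\delta^{d}\log T)$. For $d>\bar D$, these contributions are summable over the near-optimal cells of the whole infinite tree.

We also shorten the work on a single round. One inequality, valid at every point of the selected cells, both bounds the regret and shows that the cells are near-optimal. Table 1 summarizes the differences.

**Table 1:** Comparison of the two proofs.

| | [Nika et al., 2020] | This work |
|---|---|---|
| Concentration | One lemma | One lemma |
| Analysis of a round | Three lemmas | One lemma and a count |
| Use of $\bar D$ | Packing lemma, then a truncated sum | Convergence of a series |
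| Sum over rounds | Two regimes | Hölder's inequality |
| Parameter to tune | Depth $H$ | None |

Several ingredients are borrowed.

- Controlling a leaf through its parent, charging a round to its coarsest leaf and counting the uses of a leaf are all from [Nika et al., 2020]. We prove what we need of them.
- Optimism with an approximation oracle follows [Chen et al., 2013]. Taking a union bound over only the visited nodes follows the zooming analysis [Kleinberg et al., 2008].
- Our summation is an $\ell_{d+2}$ analogue of the sum-of-squares and Cauchy–Schwarz argument for linear bandits [Dani et al., 2008]. [Wang et al., 2020] used that argument for nested partitions, bounding the sum of confidence radii in terms of the number of cells.
- Reading a dimension as an exponent of convergence is classical in fractal geometry (see [Lapidus et al., 2012]).

Sections 2 and 3 recall the model and the algorithm, Section 4 gives the proof, and Section 5 concludes. The only outside results used are Hoeffding's lemma and the inequalities of Markov and Hölder.

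## 2 PROBLEM FORMULATION

The setting is that of [Nika et al., 2020], in lighter notation.

### 2.1 Base Arms, Outcomes, Super Arms and Rewards

A base arm has a context $x\in\mathcal X=[0,1]^D$. Playing it produces an outcome in $[0,1]$ with unknown mean $\mu(x)$. A super arm consists of $K$ base arms. If their contexts are $\boldsymbol x=(x_1,\dots,x_K)$, its expected reward is $u(\mu(\boldsymbol x))$, where $u\ge0$ is known and $\mu$ acts coordinatewise.

**Assumption 1.** *$|\mu(x)-\mu(y)|\le\|x-y\|_2$ for all $x,y\in\mathcal X$.*

**Assumption 2.** *The function $u$ is non-decreasing in each coordinate, and $|u(\theta)-u(\theta')|\le B\|\theta-\theta'\|_1$ for a constant $B>0$.*

The algorithm passes indices larger than $1$ to its oracle, so we take Assumption 2 to hold on $[0,\infty)^K$. This does not restrict the reward function: any admissible $u$ on $[0,1]^K$ extends by truncating each coordinate at $1$.

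### 2.2 The Learning Problem

Fix an arbitrary sequence of arrivals. In round $t\le T$, the learner sees a finite set of more than $K$ base arms with their contexts. It selects a super arm $S^t$, with contexts $\boldsymbol x^t$, and observes the $K$ outcomes. Given the past and $S^t$, these are independent with means $\mu(\boldsymbol x^t)$.

Selection uses an $\alpha$-approximation oracle, $0<\alpha\le1$. Given a vector $\theta$ of scores for the available base arms, it returns a super arm $S$ with $u(\theta_S)\ge\alpha\max_{S'}u(\theta_{S'})$.

Let $\mathrm{opt}_t$ be the largest expected reward available in round $t$, and let $u^*_{\min}=\min_{t\le T}\mathrm{opt}_t$. The regret is

$$R_\alpha(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\alpha\,\mathrm{opt}_t-u(\mu(\boldsymbol x^t)).$$

### 2.3 Properties of the Context Space

**Definition 1.** *(Tree of partitions) Fix $N\in\mathbb N$, $0<\rho<1$ and $0<v_2\le1\le v_1$. For each $h\ge0$, the nodes of depth $h$ are $N^h$ points of $\mathcal X$. Nodes of different depths are regarded as distinct. The cell $X_z$ of a node $z$ of depth $h$ is its closed Voronoi cell among the nodes of that depth. It is the union of the cells of the $N$ children of $z$, and it lies between the closed balls of $\mathcal X$ about $z$ of radii $v_2\rho^h/2$ and $v_1\rho^h/2$.*

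Write $\delta(z)=v_1\rho^h$ for a node of depth $h$, and $\lambda=Nv_1/v_2$. We use three consequences.

- **(P1)** $\mu$ varies by at most $\delta(z)$ on $X_z$, by Assumption 1.
- **(P2)** Distinct nodes $z,z'$ of depth $h$ are at least $v_2\rho^h$ apart. Otherwise, a point just past the midpoint of the segment from $z$ to $z'$ would lie in the inner ball of $X_z$ while being closer to $z'$.
- **(P3)** If $p$ is the parent of $z$, then $\delta(p)\le\lambda\delta(z)$. Indeed, the $N$ cells of depth one cover an edge of the cube, so $Nv_1\rho\ge1\ge v_2$ and $1/\rho\le\lambda$.

As in the original theorem, set

$$G=BK(6\lambda+2),\qquad c=Gv_1/v_2,\qquad v_3=e^{v_1^2/2}.$$

**Definition 2.** *(Approximate optimality dimension) Let $\mathcal X^\kappa_s$ be the set of points that occur as an entry of some $\boldsymbol y\in\mathcal X^K$ with $\kappa-u(\mu(\boldsymbol y))\le s$. Let $M_\kappa(r)$ be the largest number of points of $\mathcal X^\kappa_{cr}$ with pairwise distances at least $r$. Define*

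$$D(\kappa)=\max\Big\{0,\ \limsup_{r\to0}\frac{\log M_\kappa(r)}{\log(1/r)}\Big\},\qquad \bar D=D(\alpha u^*_{\min}).$$

## 3 THE LEARNING ALGORITHM

ACC-UCB keeps a set of leaves whose cells cover $\mathcal X$, starting with the root alone. Every observed outcome is credited to one leaf. Let $n^t(z)$ be the number of outcomes credited to $z$ by the end of round $t$, let $\hat\mu^t(z)$ be their average, and let

$$w^t(z)=\sqrt{2\log T/n^t(z)}.$$

When $n^t(z)=0$, set $\hat\mu^t(z)=0$ and $w^t(z)=\infty$. In round $t$, the base arms in a leaf $z$ with parent $p$ receive the index

$$g^t(z)=\min\big\{\hat\mu^{t-1}(z)+w^{t-1}(z),\ \ \hat\mu^{t-1}(p)+w^{t-1}(p)+\delta(p)\big\}+(1+\lambda)\delta(z).\tag{1}$$

This is the base arm index of [Nika et al., 2020], which builds on that of [Shekhar and Javidi, 2018].

**Algorithm 1 (ACC-UCB).** For $t=1,\dots,T$:

1. Assign each available base arm to a leaf whose cell contains its context, and give it the index (1).
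2. Pass the indices to the oracle and play the returned super arm $S^t$.
3. Credit each outcome to the leaf of its base arm.
4. Replace each selected leaf $z$ that satisfies $w^t(z)\le\delta(z)$ by its $N$ children.

The root has no parent term in (1), and the original algorithm plays its first round at random. Our proof allows any selection while the root is a leaf.

## 4 REGRET ANALYSIS

We assume $T\ge2$, since the probability bounds are vacuous for $T=1$.

### 4.1 Preliminaries

We first check that the estimate at a node is accurate throughout its cell.

**Lemma 1.** *With probability at least $1-2K^2T^{-2}$, the following event $\mathcal F$ holds: for all $t\le T$, all nodes $z$ and all $y\in X_z$,*

$$|\hat\mu^t(z)-\mu(y)|\le w^t(z)+\delta(z).$$

*Proof.* Reveal the $KT$ outcomes one at a time, round by round. Let $x_j$ be the context of the $j$th outcome, $\zeta_j$ its leaf, and $\eta_j$ the outcome minus $\mu(x_j)$.

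Fix $i,n\in\{1,\dots,KT\}$. Put $a_j=1$ if $j$ is among the first $n$ indices $j\ge i$ with $\zeta_j=\zeta_i$, and $a_j=0$ otherwise. Let $Y_{i,n}=\sum_ja_j\eta_j$.

Hoeffding's lemma [Hoeffding, 1963] states that $\mathbb Ee^{s\eta}\le e^{s^2/8}$ for every real $s$ if $\eta$ is centered and takes values in an interval of length one. Each $a_j$ is determined before the $j$th outcome is revealed, so $\exp\sum_{j\le m}a_j(s\eta_j-s^2/8)$ is a supermartingale in $m$. Since $\sum_ja_j\le n$, we get $\mathbb Ee^{sY_{i,n}}\le e^{s^2n/8}$. Markov's inequality with $s=\pm4\sqrt{2\log T/n}$ gives

$$\mathbb P\big(|Y_{i,n}|/n>\sqrt{2\log T/n}\big)\le2T^{-4}.$$

With probability at least $1-2K^2T^{-2}$, none of these $(KT)^2$ deviations occurs.

In that case, take $z$ and $t$ with $n=n^t(z)\ge1$; the claim is trivial if $n=0$. Let $i$ index the first outcome credited to $z$. Then $|Y_{i,n}|/n\le w^t(z)$, and $\hat\mu^t(z)-Y_{i,n}/n$ is an average of values of $\mu$ on $X_z$. By (P1), this average is within $\delta(z)$ of $\mu(y)$. ∎

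The next lemma contains all we need about the index and the oracle.

**Lemma 2.** *Let $z_1,\dots,z_K$ be the leaves of the base arms selected in round $t$, and let $z^t$ be one of least depth among them. On $\mathcal F$, every $\boldsymbol y\in X_{z_1}\times\dots\times X_{z_K}$ satisfies*

$$\alpha\,\mathrm{opt}_t-u(\mu(\boldsymbol y))\le G\,\delta(z^t).$$

*Proof.* If the root is still a leaf, the left side is at most $BK\le Gv_1=G\delta(z^t)$.

Otherwise, take any leaf $z$, with parent $p$, and any $y\in X_z\subseteq X_p$. On $\mathcal F$, both entries of the minimum in (1) are at least $\mu(y)-\delta(z)$, and the second is at most $\mu(y)+2w^{t-1}(p)+2\delta(p)$. Since $p$ has been replaced by its children, $w^{t-1}(p)\le\delta(p)$. With (P3), this gives

$$\mu(y)\le g^t(z)\le\mu(y)+(5\lambda+1)\delta(z).\tag{2}$$

In particular, the index of every available base arm is at least its mean. Therefore

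$$\alpha\,\mathrm{opt}_t\le u\big(g^t(z_1),\dots,g^t(z_K)\big)\le u(\mu(\boldsymbol y))+BK(5\lambda+1)\delta(z^t).$$

The first inequality uses monotonicity and the oracle guarantee. The second uses (2) and the Lipschitz property of $u$. Finally, $BK(5\lambda+1)\le G$. ∎

### 4.2 A Sublinear Regret Bound

**Theorem 1.** *Let $\kappa=\alpha u^*_{\min}$ and $d>\bar D$. Then*

$$W=\sum_{h\ge0}M_\kappa(v_2\rho^h)\,(v_1\rho^h)^d$$

*is finite, and with probability at least $1-2K^2T^{-2}$ the regret of ACC-UCB satisfies*

$$R_\alpha(T)\le G\,(2W)^{\frac1{d+2}}\;T^{1-\frac1{d+2}}\,\big(\log(Tv_3)\big)^{\frac1{d+2}}.$$

*Moreover, $G(2W)^{1/(d+2)}\le C_1+C_2$, where*

$$C_1=\frac{2QG\,v_2^{-d}}{v_1(\rho^{-1}-1)},\qquad C_2=Gv_1,\qquad Q=(\rho^{-1}-1)\Big(\frac{v_2}{v_1}\Big)^{d}W.$$

With $d=D_1$, this is Theorem 1 of [Nika et al., 2020]. Here $Q$ is explicit, and the failure probability is $2K^2T^{-2}$ in place of $2K^2T^{-1}$.

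*Proof.* Pick $d'\in(\bar D,d)$. By Definition 2, $M_\kappa(r)\le r^{-d'}$ for all small $r$. So the $h$th term of $W$ is $O(\rho^{(d-d')h})$, and $W<\infty$.

Work on $\mathcal F$ and write $L=\log(Tv_3)$. We make three observations about the nodes $z^t$.

*(a) Round $t$ costs at most $G\delta(z^t)$.* This is Lemma 2 with $\boldsymbol y=\boldsymbol x^t$.

*(b) At most $M_\kappa(v_2\rho^h)$ nodes of depth $h$ ever occur as $z^t$.* If $z^t$ has depth $h$, then Lemma 2 with $\boldsymbol y=(z_1,\dots,z_K)$ gives $\kappa-u(\mu(\boldsymbol y))\le Gv_1\rho^h=cv_2\rho^h$, because $\kappa\le\alpha\,\mathrm{opt}_t$. Thus $z^t\in\mathcal X^\kappa_{cv_2\rho^h}$, and (P2) gives the count.

*(c) A node $z$ occurs as $z^t$ in at most $2L/\delta(z)^2$ rounds.* Each such round raises its counter by at least one, and $z$ stops being a leaf once the counter reaches $2\log T/\delta(z)^2$. Since $\delta(z)\le v_1$, the number of rounds is at most

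$$\Big\lceil\frac{2\log T}{\delta(z)^2}\Big\rceil\le\frac{2\log T+v_1^2}{\delta(z)^2}=\frac{2L}{\delta(z)^2}.$$

By (c) and then (b),

$$\sum_{t=1}^T\delta(z^t)^{d+2}\le2L\sum_{z\in\{z^1,\dots,z^T\}}\delta(z)^d\le2LW.\tag{3}$$

By (a), Hölder's inequality and (3),

$$R_\alpha(T)\le G\sum_{t=1}^T\delta(z^t)\le G\,T^{1-\frac1{d+2}}\,(2LW)^{\frac1{d+2}}.$$

For the last claim, apply $a^{1/(d+2)}\le a+1$ to $a=2W/v_1^{d+2}$ and multiply by $Gv_1$. ∎

**Remark 1.** As in the original statement, $Q$ depends on the horizon and the arrivals only through $\kappa=\alpha u^*_{\min}$. It can also be replaced by a larger constant in which the tree enters only through $c$. Let $\varepsilon=\min\{1,(d-\bar D)/2\}$ and $Q_0=\sup_{0<r\le1}M_\kappa(r)r^{d-\varepsilon}<\infty$. Since $1-\rho^\varepsilon\ge\varepsilon(1-\rho)$ and $1/\rho\le\lambda\le c/B$,

$$Q\le\frac{(\rho^{-1}-1)Q_0}{1-\rho^\varepsilon}\le\frac{cQ_0}{\varepsilon B}.$$

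**Remark 2.** The argument uses the strict inequality $d>\bar D$, which is also the hypothesis of the original theorem. At $d=\bar D$ the series may diverge, and neither theorem makes a claim there.

### 4.3 Optimistic Regret Bounds

Neither the event $\mathcal F$ nor Lemma 2 involves $\kappa$ or $d$, so the argument applies to all sets of rounds simultaneously.

**Corollary 1.** *On $\mathcal F$, the following holds for every nonempty $\mathcal T\subseteq\{1,\dots,T\}$. Let $\kappa=\alpha\min_{t\in\mathcal T}\mathrm{opt}_t$, let $d>D(\kappa)$, and define $W$ as in Theorem 1 with these values. Then*

$$\sum_{t\in\mathcal T}\Delta_t\le G\,|\mathcal T|^{1-\frac1{d+2}}\big(2W\log(Tv_3)\big)^{\frac1{d+2}}.$$

*Proof.* Restrict (a), (b), (c) and the sums that follow them to $t\in\mathcal T$. Observation (b) needs only $\kappa\le\alpha\,\mathrm{opt}_t$ for these rounds. ∎

Summing over the blocks of a partition of the rounds gives Theorem 3 of [Nika et al., 2020]. Their Corollary 1 follows by omitting from $\mathcal T$ the $\lfloor T^\xi\rfloor$ rounds with the smallest $\mathrm{opt}_t$, for $0<\xi<1$, and using $\Delta_t\le\alpha\max_s\mathrm{opt}_s$ in those rounds.

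## 5 CONCLUSION

We proved the regret bound of ACC-UCB from a concentration bound, an inequality for a single round and the power sum (3), with no depth to tune. The summation uses only observations (a)–(c). It therefore applies to any tree-based algorithm that has the same three properties.

## References

[Bubeck et al., 2011] Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *J. Mach. Learn. Res.*, 12:1655–1695.

[Chen et al., 2018] Chen, L., Xu, J., and Lu, Z. (2018). Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. In *Proc. Adv. Neural Inf. Process. Syst.*, pages 3247–3256.

[Chen et al., 2013] Chen, W., Wang, Y., and Yuan, Y. (2013). Combinatorial multi-armed bandit: General framework and applications. In *Proc. 30th Int. Conf. Mach. Learn.*, pages 151–159.

[Dani et al., 2008] Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. In *Proc. 21st Annu. Conf. Learn. Theory*.

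[Hoeffding, 1963] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30.

[Kleinberg et al., 2010] Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Mach. Learn.*, 80(2-3):245–272.

[Kleinberg et al., 2008] Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *Proc. 40th ACM Symp. Theory Comput.* Extended version: arXiv:1312.1277.

[Lapidus et al., 2012] Lapidus, M. L., Rock, J. A., and Žubrinić, D. (2012). Box-counting fractal strings, zeta functions, and equivalent forms of Minkowski dimension. arXiv:1207.6681.

[Nika et al., 2020] Nika, A., Elahi, S., and Tekin, C. (2020). Contextual combinatorial volatile multi-armed bandit with adaptive discretization. In *Proc. 23rd Int. Conf. Artif. Intell. and Statist.*, PMLR 108:1486–1496.

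[Nika et al., 2025] Nika, A., Elahi, S., and Tekin, C. (2025). Contextual combinatorial bandits with changing action sets via Gaussian processes. *Trans. Mach. Learn. Res.* arXiv:2110.02248.

[Potfer and Perchet, 2026] Potfer, M. and Perchet, V. (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.

[Shekhar and Javidi, 2018] Shekhar, S. and Javidi, T. (2018). Gaussian process bandits with adaptive discretization. *Electron. J. Stat.*, 12(2):3829–3874.

[Slivkins, 2014] Slivkins, A. (2014). Contextual bandits with similarity information. *J. Mach. Learn. Res.*, 15(1):2533–2568.

[Slivkins, 2019] Slivkins, A. (2019). Introduction to multi-armed bandits. arXiv:1904.07272.

[Wang et al., 2020] Wang, T., Ye, W., Geng, D., and Rudin, C. (2020). Towards practical Lipschitz bandits. In *Proc. ACM-IMS Found. Data Sci. Conf.* arXiv:1901.09277.
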